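# How far is a random matrix from being Ω-stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nearest Ω-stable matrix problem when the input is an $n\times n$ complex Gaussian matrix $G$. Its Frobenius norm is about $n$, and its eigenvalues fill a disk of radius $\sqrt n$. Nevertheless, we prove that $G$ is within Frobenius distance $O(\log^8 n)$ of a nilpotent matrix, while a distance of order $\sqrt{\log n}$ is necessary. This determines the distance to Ω-stability for every convex Ω, up to a polylogarithmic additive error. We also describe the nearly optimal Hurwitz stable approximations of $G$: almost all their eigenvalues collapse towards the origin, and all their Lyapunov certificates are almost exponentially ill-conditioned.

## 1 Introduction

Given a non-empty closed set $\Omega\subseteq\mathbb C$, call a matrix *Ω-stable* if all its eigenvalues lie in Ω, and set
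$$d_\Omega(A)=\min\{\|A-X\|_F : X\in\mathbb C^{n\times n}\text{ is }\Omega\text{-stable}\}.$$
The main examples are:

- the closed left half-plane $\Omega_H$ (Hurwitz stability);
- the closed unit disk $\Omega_S$ (Schur stability);
- the real line;
- the origin, for which the feasible set is the cone $\mathcal N$ of nilpotent matrices.

Noferini and Poloni [12] recast the computation of $d_\Omega$ as a minimization over the unitary group. On random inputs their method found better minima than its competitors, often with eigenvalues of high multiplicity. Since the problem is nonconvex, such experiments do not reveal the true minimum. We study it for the *Ginibre matrix* $G$, whose entries are independent complex Gaussians with $\mathbb E|G_{ij}|^2=1$. Up to a factor $\sqrt2$, this is test matrix 5 of [12].

The closest earlier results that we know are the following; see [13] for a survey of the field.

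- Projecting the diagonal of a Schur form onto $\Omega_H$ costs about $n/\sqrt8$, by the circular law.
- Klartag's waist inequality for holomorphic maps [9], applied to the $n$ equations of $\mathcal N$, gives $\mathbb E\,d_{\{0\}}(G)^2\le n$. It uses only the number of equations.
- Tube estimates such as [4] give lower bounds in terms of degree and dimension. Results such as [11] concern special matrices and the spectral norm.

The true distance is far smaller than $\sqrt n$.

**Theorem 1.1.** *There is an absolute constant $C$ such that, for all $n\ge2$:*

1. *For every non-empty closed Ω, possibly depending on $n$,*
$$\mathbb E\,d_\Omega(G)\le\sqrt n\,\operatorname{dist}(0,\Omega)+C\log^8n .$$
*If Ω is convex, then also $\mathbb E\,d_\Omega(G)\ge\sqrt n\,\operatorname{dist}(0,\Omega)-1$.*
2. $\mathbb E\,d_{\{0\}}(G)^2\ge1+\frac12+\dots+\frac1n$.

Since $d_\Omega$ is 1-Lipschitz, it lies within $t$ of its mean with probability at least $1-2e^{-t^2}$. Thus the distance to $\mathcal N$ is typically between $\sqrt{\log n}-O(1)$ and $O(\log^8n)$. The upper bound applies to all four examples above.

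**Theorem 1.2.** *There are absolute constants $C,c>0$ such that, with probability tending to 1, every Hurwitz stable $B$ with $r:=1+\|B-G\|_F\le c\sqrt n$ satisfies*
$$\frac1n\sum_i|\lambda_i(B)|^2\le C(r+\log n)^2,\qquad \sup_{t\ge0}\|e^{tB}\|_2\ge c\exp\Big(\frac{cn}{r\log^3n}\Big).$$

For a nearest stable matrix $r=O(\log^8n)$. The root mean square of the eigenvalues therefore drops from $\sqrt{n/2}$ to $O(\log^8n)$, so even the stable half of the spectrum collapses. Moreover, if $P\succ0$ and $B^*P+PB\preceq0$, then $\operatorname{cond}P\ge\sup_t\|e^{tB}\|_2^2$. A parametrization by Lyapunov matrices, such as that of [7], thus needs condition numbers $\exp(n/\operatorname{polylog}n)$ to approach the optimum. The unitary parametrization of [12] involves no such factor.

To prove the upper bound, we impose the equations of $\mathcal N$ one at a time and transport the Gaussian measure along the resulting cones. There are three ingredients.

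1. The cost $W$ of the transport is roughly the square root of the loss in the logarithm of a Jacobian.
2. This loss is roughly linear in $W$, because a perturbation of $G$ has a small effect on $\log|\det(z-G)|$ for most $z$.
3. The second estimate needs a little smoothing. The smoothing can be removed because the cones keep away from derogatory matrices.

Together these give $W\le\operatorname{polylog}(n)\sqrt{1+W}$.

Section 2 introduces the measures. Section 3 deals with derogatory matrices, Section 4 with perturbations of $G$, and Section 5 with the Jacobian. The upper bound is proved in Section 6 and the remaining statements in Section 7. Section 8 lists open problems.

## 2 Gaussian measures on cones

From now on $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms, and singular values are in decreasing order. The letters $C,c$ denote positive absolute constants that may change from line to line, and we assume that $n$ is large. We write $\gamma$ for the law of $G$, $Z$ for an independent copy of $G$, and $\mu(\phi)=\int\phi\,d\mu$. The Wasserstein distance is
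$$W(\mu,\nu)=\inf_{A\sim\mu,\,A'\sim\nu}\mathbb E\|A-A'\|=\sup_{\phi\ 1\text{-Lipschitz}}\big(\mu(\phi)-\nu(\phi)\big).$$

Let $\chi_A(z)=\det(z-A)=z^n+\sum_kc_k(A)z^{n-k}$. Then $\gamma(|c_k|^2)=n!/(n-k)!$, and we let $\hat c_k$ be $c_k$ normalized in $L^2(\gamma)$. The polynomials $c_1,\dots,c_n$ form a regular sequence, and nonderogatory matrices are dense in each fiber of $A\mapsto\chi_A$ [10].

A *cone* $V$ is an algebraic cone in $\mathbb C^{n\times n}$ of pure complex dimension $D$, whose components may carry multiplicities. It has the probability measure
$$d\mu_V=(\pi^D\deg V)^{-1}e^{-\|A\|^2}\,d\mathrm{vol}_V .$$
We call $V$ *admissible* if, as a set, it is defined by polynomials in $c_1,\dots,c_n$. Then almost every $A\in V$ is nonderogatory, and $T_AV$ contains all commutators $[A,X]$. An *admissible measure of codimension at most $K$* is a mixture of measures $\mu_V$ with $V$ admissible and $\operatorname{codim}V\le K$.

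With $H_a$ an orthonormal basis of $T_AV$, put
$$|\partial_V\phi|^2=\sum_a|\partial_{H_a}\phi|^2,\qquad\Delta_V\phi=\sum_a\partial_{H_a}\bar\partial_{H_a}\phi,\qquad L_V\phi=\Delta_V\phi-\tfrac12A\cdot\nabla\phi .$$
A *test function* is a smooth real function on $\mathbb C^{n\times n}$ whose derivatives grow at most polynomially. We use Stokes' theorem and the Poincaré–Lelong formula on analytic sets [6, Ch. III] in the following forms:
$$\mu_V(\psi L_V\phi)=-\mu_V\big(\Re\langle\partial_V\psi,\partial_V\phi\rangle\big),\tag{1}$$
$$\mu_{V\cap\{f=0\}}(\phi)-\mu_V(\phi)=\tfrac1d\,\mu_V\big(\log|f|^2\,L_V\phi\big).\tag{2}$$
Here $\phi,\psi$ are test functions, $f$ is homogeneous of degree $d$ and vanishes on no component of $V$, and the intersection carries its multiplicities.

**Lemma 2.1.** *Let $V$ be a cone.*

1. *For every homogeneous polynomial $f$, $\mu_V(|f|^2)\le\gamma(|f|^2)$.*
2. *Let $\Phi\le d\log(1+\|A\|^2)+O(1)$ be a plurisubharmonic test function, and let $\omega\ge0$ be smooth and integrable, with bounded derivatives. Then*
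$$\mu_V(\Delta_V\Phi)\le d,\qquad\mu_V\big(\omega(\Phi)|\partial_V\Phi|^2\big)\le d\int\omega .$$
3. *If $A\sim\mu_V$ and $0<\rho<1$, then $\sqrt{1-\rho^2}A+\rho Z$ has density at most $\rho^{-2\operatorname{codim}V}$ with respect to $\gamma$.*

*Proof.* 1. If $f$ has degree $d$, then $\mu_V(L_V|f|^2)=0$ gives $d\,\mu_V(|f|^2)\le\sum_{ij}\mu_V(|\partial_{ij}f|^2)$, with equality for $\gamma$. Use induction on $d$.

2. The mean of $\Phi$ on the circle $\{re^{it}A\}$ is a convex function of $\log r^2$, of slope at most $d$. Hence $\mu_V(\Delta_V\Phi)=\mu_V(\frac12A\cdot\nabla\Phi)\le d$. For the second bound apply the first to $h(\Phi)$, where $h''=\omega$ and $h'(-\infty)=0$.

3. The density at $Y$ is
$$\rho^{-2n^2}(\pi^D\deg V)^{-1}\int_Ve^{-\|A-\sqrt{1-\rho^2}Y\|^2/\rho^2}d\mathrm{vol}_V .$$
A ball of radius $r$ meets $V$ in volume at most $\deg V\cdot\pi^Dr^{2D}/D!$, which gives the claim. ∎

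Item 2 is a version of Nevanlinna's lemma on the logarithmic derivative. We often apply it to $\Phi=\log\det(F^*F+\eta^2)$, where $F(A)$ is a matrix with $q$ columns and polynomial entries of degree at most $d$. Computing $\Delta_V\Phi$ gives
$$\mu_V\Big(\eta^2\sum_a\big\|(FF^*+\eta^2)^{-1/2}(\partial_{H_a}F)(F^*F+\eta^2)^{-1/2}\big\|^2\Big)\le qd.\tag{3}$$

## 3 Keeping away from derogatory matrices

Let $\delta(A)=\min\{1,\min_z\sigma_{n-1}(A-z)\}$. The inner minimum is the spectral distance from $A$ to the derogatory matrices.

### 3.1 A tail bound

**Proposition 3.1.** *Every admissible measure satisfies $\mu(\delta\le t)\le n^Ct^c$ for $0<t<1$.*

*Proof.* We may take $\mu=\mu_V$. Fix $\beta\in(0,1/e)$ and $\kappa\ge n$, and put $\eta=\beta^{100}$, $\rho=\beta\eta$. Write $a\prec b$ for $a\le(\kappa\log(1/\beta))^Cb$.

For nonderogatory $A$, let $\mathcal Z=\mathbb C[A]$ be its centralizer, and let $|X|_{\mathcal Z}$ be the distance from $X$ to $\mathcal Z$. The annihilator of $\mathcal Z$ under the trace form is $[A,\mathbb C^{n\times n}]\subseteq T_AV$. So $|X|_{\mathcal Z}$ is the maximum of $|\operatorname{tr}XH|$ over unit $H$ in this annihilator.

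We will show that, outside a set of measure $C/\kappa$,
$$\|X\|=1,\quad\|[A,X]\|\le\beta\rho\quad\Longrightarrow\quad|X|_{\mathcal Z}\prec\beta.\tag{4}$$
This suffices. Take $\kappa=\beta^{-c}$ with $c$ so small that the conclusion of (4) implies $|X|_{\mathcal Z}<1$. If $\delta(A)\le\beta\rho/2$, the centralizer of a nearest derogatory matrix has dimension greater than $n$. It then contains a unit $X\perp\mathcal Z$, which violates (4). Hence $\mu(\delta\le\beta^{102}/2)\le C\beta^c$ whenever $\beta^{-c}\ge n$.

*Notation.* For $z\in\mathbb C$ put $M=A-z$ and
$$\Pi=\eta^2(M^*M+\eta^2)^{-1},\quad\Pi'=\eta^2(MM^*+\eta^2)^{-1},\quad U=\Pi^{1/2},\quad U'=\Pi'^{1/2},$$
$$R=\eta^{-2}\Pi M^*,\quad\Theta=\eta^{-2}\Pi\Pi',\quad m=\operatorname{tr}\Pi,\quad\theta=\|U'U\|/\eta .$$
Then $MU=U'M$ has spectral norm at most $\eta$, and $\|U^{-1}x\|^2=\|x\|^2+\|Mx\|^2/\eta^2$. With $\bar\partial=\partial/\partial\bar z$,
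$$RM=I-\Pi,\quad MR=I-\Pi',\quad\bar\partial R=-\Theta,\quad\bar\partial\Pi=\Theta M,\quad\bar\partial\Pi'=M\Theta .$$
Since $R\sim-I/z$ at infinity, $\int\Theta=\pi I$ and $\int\theta^2=\pi n$. All integrals in this proof are with respect to area in $z$.

*Step 0: the good event.* Outside a set of measure $C/\kappa$, we have $\|A\|\prec1$ and the following two properties.

(a) There is a function $k(z)$ with $\int k^2\prec1$ and $|UYU'|_{\mathcal Z}\le\eta k(z)\|Y\|$ for all $Y$. Also $\int_{m\ge1/2}|R|_{\mathcal Z}^2\prec1$.

(b) $|[X,X']|_{\mathcal Z}\prec\eta\|X\|_\eta\|X'\|_\eta$ for all $X,X'$, where $\|X\|_\eta=\|X\|+\|[A,X]\|/\eta$.

Moreover, with probability at least $1/2$ over $Z$, the matrix $A'=A+\rho Z$ is nonderogatory, with centralizer $\mathcal Z'$, and:

(c) $\|Z\|\prec1$, and $|[Y,E]|_{\mathcal Z'}\prec\rho\|Y\|\|E\|$ for all $Y\in\mathcal Z$, $E\in\mathcal Z'$.

(d) With $\mathcal R=\rho(A'-z)^{-1}$, the set $\mathcal B=\{z:\|\mathcal R\|_2>1/\beta\}$ satisfies $\int_{\mathcal B}\theta^2\prec\beta^2$.

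Each property follows from Markov's inequality, as we now explain.

For (a), take $k^2=\eta^{-2}\sum_a\|U'H_aU\|^2$. Its mean is at most $n$ by (3), and $k\le Cn/|z|^2$ for $|z|\ge2\|A\|+1$. The set $\{m\ge1/2\}$ lies in $|z|\le\|A\|+\sqrt{2n}$. There $\Phi=\log\det(M^*M+\eta^2)$ satisfies $|\Phi|\prec1$ and $\partial_H\Phi=\operatorname{tr}RH$, so Lemma 2.1 with $\omega(t)=(1+t^2)^{-1}$ bounds $|R|_{\mathcal Z}$.

For (b), use (3) with $F=\operatorname{ad}_A$, and the identity $\operatorname{tr}H[X,X']=\operatorname{tr}X'[H,X]$.

For (c), use (3) with the matrix whose columns are $\operatorname{vec}A'^j$, $0\le j<n$, and let its regularization parameter tend to zero. This gives $|\partial_Hp(A')|_{\mathcal Z'}\prec\|H\|\|p(A')\|$ for all $H\in T_AV$ and $\deg p<n$. The direction $H=[Y,A']=\rho[Y,Z]$ is tangent because $\mathcal Z$ is commutative, and for it $\partial_Hp(A')=[Y,p(A')]$.

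For (d), $\mathbb P(z\in\mathcal B)\le n^2\beta^2$, since each row of $A'-z$ is within $\sqrt n\beta\rho$ of the span of the others with probability at most $n\beta^2$.

*Step 1: an integral formula.* Let $\xi_X(z)$ be the Hilbert–Schmidt norm of the map $Y\mapsto[X,UYU']$. We claim that
$$|X|_{\mathcal Z}\prec\Big(\int\xi_X^2\theta^2\Big)^{1/2}+\|[A,X]\|/\eta.\tag{5}$$
Put $\phi=\operatorname{tr}(X\Pi)/m$. As $(X-\phi)U\perp U$, Pythagoras' theorem gives
$$\xi_X^2=m\big(\|(X-\phi)U\|^2+\|U'(X-\phi)\|^2\big).$$
Integrating the identity $X\Theta=\Pi X\Theta+R[A,X]\Theta+RX\bar\partial\Pi'$, with an integration by parts in the last term, we get
$$\pi X=\int\Big(\Pi(X-\phi)\Theta+\Theta(X-\phi)\Pi'+R[A,X]\Theta-\phi\,\bar\partial R_2\Big),$$
where $R_2=R+R\Pi'=(I-\Pi^2)M^{-1}$. The first three terms have the form $UYU'$. By (a), their distances from $\mathcal Z$ are at most $k\theta\xi_X$, $k\theta\xi_X$ and $k\theta\|[A,X]\|/\eta$.

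For the last term, note that $M^{-1}\in\mathcal Z$. Thus $|R_2|_{\mathcal Z}=O(|z|^{-5})$ at infinity, and we may integrate by parts modulo $\mathcal Z$. We have
$$|\bar\partial\phi|=|\operatorname{tr}((X-\phi)\Theta M)|/m\le\xi_X\theta\,m^{-3/2}.$$
If $m\le1/2$, then $\sigma_n(M)\ge\eta$, and $|R_2|_{\mathcal Z}=|U\Pi M^{-1}U'|_{\mathcal Z}\le\sqrt2\,km^{3/2}$. If $m\ge1/2$, then $R\Pi'=URU'$ gives $|R_2|_{\mathcal Z}\le|R|_{\mathcal Z}+\sqrt n\,k$. Now (5) follows from (a) and the Cauchy–Schwarz inequality.

*Step 2: points where $\theta$ is large.* Let $\|X\|=1$ and $\|[A,X]\|\prec\eta$. Put $b=\beta^7$. We claim that $\xi_X(z)\prec\beta$ wherever $\eta\theta\ge b$.

Choose $r=Ua$ and $l=U'a'$, with $a,a'$ unit vectors, so that $b\prec|l^*r|$. Put $P=rl^*/(l^*r)$ and $Q=I-P$. For arbitrary $r_1=Ua_1$ and $l_1=U'a_1'$, with $a_1,a_1'$ unit vectors, let
$$X_1=Qr_1l^*=[X_1,P],\qquad X_2=rl_1^*Q=[P,X_2].$$
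The matrices $P,X_1,X_2$ have the form $UYU'$ with $\|Y\|\prec b^{-1}$. So (b) gives $|X_i|_{\mathcal Z}\prec\eta b^{-2}$, and hence $\|[X_1,X_2]\|\prec\eta b^{-3}$. Since $Q[X_1,X_2]=(l^*r)Qr_1l_1^*Q$, we obtain $\|QU\|_2\|U'Q\|_2\prec\eta b^{-5}$.

Both factors are at least $s:=\sigma_2(U)=\sigma_2(U')$, so $s\prec\eta^{1/2}b^{-5/2}$. From $\|r\wedge r_1\|\le s$ and $b\prec\|r\|$ we get $\|QU\|_2\prec sb^{-2}$. Likewise $\|U'Q\|_2\prec sb^{-2}$.

For unit $Y$, the matrix $N=[X,UYU']$ has the form $UY'U'$ with $\|Y'\|\prec1$, because $\|[A,X]\|\prec\eta$. It is therefore at distance $\prec sb^{-3}$ from $PNP$, which is a multiple of $P$. As $\operatorname{tr}N=0$, we conclude that $\|N\|\prec sb^{-4}\prec\beta$. This proves the claim.

Where $\eta\theta<b$ and $\eta k>\beta^6$, we have $\theta\le\beta k$. Also $\xi_X\prec1$ everywhere. Combining these facts with (5) and (d),
$$|X|_{\mathcal Z}\prec\beta+\sup_{z\in\mathcal G}\xi_X(z)+\|[A,X]\|/\eta,\qquad\mathcal G=\{z\notin\mathcal B:\eta k\le\beta^6\}.\tag{6}$$

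*Step 3: $\mathcal Z'$ is close to $\mathcal Z$.* Let $E\in\mathcal Z'$ be a unit matrix, and let $z\in\mathcal G$. From $M\mathcal R=\rho(I-Z\mathcal R)$ and its analogue for $\mathcal RM$, both $U^{-1}\mathcal R$ and $\mathcal RU'^{-1}$ have norm $\prec1/\beta$. So (a) gives $|\mathcal RY\mathcal R|_{\mathcal Z}\prec\beta^4$ for unit $Y$. By (c) and the commutativity of $\mathcal Z'$, $\|[E,[E,\mathcal RY\mathcal R]]\|\prec\beta^4$. Since $E$ commutes with $\mathcal R$, this says
$$\|E^2\mathcal R\otimes\mathcal R-2E\mathcal R\otimes E\mathcal R+\mathcal R\otimes E^2\mathcal R\|\prec\beta^4 .$$
Project both tensor factors onto $\mathcal R^\perp$. Only the middle term survives, so $\|(E-\zeta)\mathcal R\|\prec\beta^2$ for some scalar $\zeta$.

Now $U=\mathcal R\cdot(A'-z)U/\rho$, and the last factor has norm $\prec1/\beta$. Hence $\|(E-\zeta)U\|\prec\beta$, and similarly $\|U'(E-\zeta)\|\prec\beta$. Thus $\xi_E\prec\beta$ on $\mathcal G$. As $\|[A,E]\|\prec\rho$, (6) gives $|E|_{\mathcal Z}\prec\beta$. Both spaces have dimension $n$, so also $|Y|_{\mathcal Z'}\prec\beta$ for every unit $Y\in\mathcal Z$.

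*Step 4: conclusion.* Let $X$ be as in (4), and let $Y\in\mathcal Z$ be a unit matrix. The event $|\operatorname{tr}Z[X,Y]|\ge\frac12\|[X,Y]\|$ has probability at least $e^{-1/4}>1/2$. So we may choose $Z$ satisfying it together with (c) and (d). Let $E$ be the projection of $Y$ on $\mathcal Z'$. Then
$$\rho\,|\operatorname{tr}Z[X,E]|=|\operatorname{tr}([A,X]E)|\le\beta\rho ,$$
and Step 3 gives $\|[X,Y]\|\prec\beta$. This holds for every unit $Y\in\mathcal Z$, so $\xi_X\prec\beta$ on $\mathcal G$ by (a). Now (6) gives (4). ∎

### 3.2 Stability of the Jacobian

**Lemma 3.2.** *If $f$ is a linear combination of $c_1,\dots,c_n$, then*
$$\|D^2f(A)\|\le n^C(1+\|A\|)^2\delta(A)^{-3}\|Df(A)\| .$$

*Proof.* Let $\Sigma$ be the flip on $\mathbb C^n\otimes\mathbb C^n$, and let $\iota$ be the inclusion of the antisymmetric tensors. For $f=\chi_A(w)$ with $w$ not an eigenvalue, put $R=(w-A)^{-1}$. Then
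$$f(A+H)=f(A)-\operatorname{tr}EH+\operatorname{tr}\big(\tau(H\otimes H)\big)+O(\|H\|^3),$$
where $E=\chi_A(w)R$ and $\tau=\frac12\chi_A(w)(R\otimes R)(I-\Sigma)$. We have $\tau=\iota\tau_0\iota^*$ for some $\tau_0$, and
$$N:=[A\otimes I,\tau]=\tfrac12(I\otimes E-E\otimes I)\Sigma .$$
By linearity, these two facts hold for every $f$.

Let $P=((A-z)\otimes I)\iota$ and $P'=\iota^*((A-z)\otimes I)$. An antisymmetric matrix $Y$ has $\|Y\|_2^2\le\|Y\|^2/2$. Hence the smallest singular values of $P$ and $P'$ are at least $\sigma_{n-1}(A-z)/\sqrt2$. The pseudoinverse $P^+$ satisfies
$$(\bar\partial P^+)P=0,\qquad\|\bar\partial P^+\|_2\le2\sigma_{n-1}(A-z)^{-2},\qquad\int(\bar\partial P^+)\iota=-\pi I,$$
the last because $P^+\iota\sim-I/z$ at infinity.

Multiply $P\tau_0\iota^*-\iota\tau_0P'=N$ by $\bar\partial P^+$ on the left and by $P'^+$ on the right, and integrate. This gives $\pi\tau_0=\int(\bar\partial P^+)NP'^+$. Therefore $\|\tau\|_2\le C\|E\|_2\int\sigma_{n-1}(A-z)^{-3}$, which implies the claim. ∎

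The Gram determinant of the gradients of $c_1,\dots,c_K$ is
$$J_K(A)=\det\big[\operatorname{tr}(A^{*a}A^b)\big]_{a,b=0}^{K-1},$$
because these gradients are unitriangular combinations of $I,A,\dots,A^{K-1}$, up to signs and transposition.

**Corollary 3.3.** *There is $\rho=n^{-C}$ with the following property. If $\mu$ is admissible, $A\sim\mu$ and $\tilde A=\sqrt{1-\rho^2}A+\rho Z$, then for all $K\le n$*
$$\log J_K(A)\ge\mathbb E_Z\log J_K(\tilde A)-e(A),\qquad\text{where }\mu(e^2)\le C.$$

*Proof.* Put $A_0=\sqrt{1-\rho^2}A$, so that $J_K(A_0)\le J_K(A)$. At any point, choose a basis of $\operatorname{span}(c_1,\dots,c_K)$ with orthonormal gradients. Lemma 3.2 then bounds $\|\nabla\log J_K\|$ by $n^C(1+\|A\|)^2\delta^{-3}$ at that point. Hence $\log J_K(A_0+sZ)\le\log J_K(A)+1$ for
$$|s|\le r_0:=n^{-C}(1+\|A\|)^{-2}\delta(A)^3/\|Z\| .$$
The mean of $\log J_K(A_0+sZ)$ on $|s|=r$ is convex in $\log r$, with slope at most $n^2$. So we may take $e(A)=1+n^2\,\mathbb E_Z\log_+(\rho/r_0)$. By Proposition 3.1, $\mathbb E\,r_0^{-c}\le n^C$. Choosing $\rho$ to be a large enough negative power of $n$ gives $\mu(e^2)\le C$. ∎

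## 4 Perturbing a Ginibre matrix

We use the following facts [8]. One can write $G=Q(\operatorname{diag}(\lambda_i)+T)Q^*$, where $Q$ is unitary and $T$ is strictly upper triangular with independent standard Gaussian entries, independent of the $\lambda_i$. The eigenvalues have density
$$\Big(\pi^n\prod_{j=1}^nj!\Big)^{-1}|\Delta(\lambda)|^2e^{-\sum|\lambda_i|^2},$$
where $\Delta$ is the Vandermonde determinant. They form a determinantal process with intensity
$$\varrho(w)=\pi^{-1}e^{-|w|^2}\sum_{j<n}|w|^{2j}/j!\le\pi^{-1}e^{-(|w|-\sqrt n)_+^2}.$$
In particular, $\mathbb E\prod(1+g(\lambda_i))\le\exp\int g\varrho$ for $g\ge0$.

Fix $K\in[\sqrt n,n]$, and write $\operatorname{avg}$ for the mean over the annulus $\mathcal A_K=\{n-K\le|z|^2\le n\}$.

**Proposition 4.1.** *With probability at least $1-n^{-10}$, there are invertible matrices $X(z)$, $z\in\mathcal A_K$, such that $\|X(z)\|_2\le C\sqrt n$, $|\det X(z)|\ge|\chi_G(z)|$, and the following holds. For every matrix $A$, if $A-z=(I+Y(z))X(z)$, then*
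$$\operatorname{avg}\sum_i\min\{1,\sigma_i(Y(z))\}\le C\log^3n\,(1+\|A-G\|).$$

*Proof.* We work in the Schur basis. Let $m$ run through $m_0,2m_0,4m_0,\dots$, starting at $m_0=\log^2n$ and stopping at the first value that is at least $n$. Put $d_i=\lambda_i-z$ if $|\lambda_i-z|^2\ge m$, and $d_i=\sqrt m$ otherwise. Let
$$X_m(z)=\operatorname{diag}(d_i)+T,\qquad R_m=X_m^{-1},\qquad a_i(z)=|d_i|^{-2}.$$
We take $X=X_{m_0}$. The determinant bound is clear, and the norm bound holds when $\|G\|_2\le3\sqrt n$.

*The eigenvalues.* Put $h=K/\sqrt n\ge1$, so that $\mathcal A_K$ has width at most $h$. For $z\in\mathcal A_K$, the mean of $\pi\varrho$ on the circle $|w-z|=r$ is at most $\min\{1,\frac12+Ch/r\}$. Eigenvalues farther than $\sqrt n$ from $z$ contribute at most 1 to $\sum a_i$. Hence
$$\mathbb E\sum a_i\le\log\sqrt{n/m}+\log(1+h/\sqrt m)+C.$$
Since $a_i\le1/m$ and $\int\max(m,|w|^2)^{-2}=2\pi/m$, the exponential moment bound gives
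$$\mathbb E\,e^{m\sum a_i}\le e^{m\mathbb E\sum a_i+2m}.$$
So $\sum a_i$ exceeds its mean by 3 with probability at most $e^{-m}$. In the same way, a disk of radius $2\sqrt m$ contains more than $Cm$ eigenvalues with probability at most $e^{-m}$.

A union bound over a net of mesh $1/n$ shows that, with probability at least $1-n^{-11}$, for all $m$ and all $z\in\mathcal A_K$,
$$\#\{i:|\lambda_i-z|^2<2m\}\le Cm,\qquad e^{\sum a_i}\le C\sqrt{n/m}\,(1+h/\sqrt m).\tag{7}$$
A disk of radius $r$ meets $\mathcal A_K$ in area at most $Cr\min(r,h)$. Therefore $\operatorname{avg}a_j\le CK^{-1}\log n\,\min(1,h/\sqrt m)$, and (7) yields
$$\operatorname{avg}\big(a_je^{\sum_ia_i}\big)\le Cm^{-1}\log n\qquad\text{for every }j.\tag{8}$$

*The triangular part.* Condition on the eigenvalues, and expose the columns $t_j$ of $T$ in order. The recursion below is the one used for eigenvector overlaps in [5, 3], but here we need an operator bound.

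Column $j$ of $R_m$ is $y_j/d_j$, where $y_j=e_j-R^{(j-1)}t_j$ and $R^{(j-1)}$ is the leading block of $R_m$ of size $j-1$. Put
$$M_j=\sum_{i\le j}a_iy_iy_i^*,\qquad s_j=1+\operatorname{tr}M_j .$$
Then $\mathbb E_{j-1}y_jy_j^*=M_{j-1}+e_je_j^*$. Conditionally, $\|y_j\|^2/s_{j-1}$ is a convex combination of 1 and of standard exponential variables. With $q=\log n$, Jensen's inequality gives $\mathbb E_{j-1}s_j^q\le s_{j-1}^q/(1-qa_j)$. Since $q\sum a_i^2\le C$ by (7), it follows that
$$\big\|\,\|y_j\|^2\big\|_{L^q}\le Cq\,e^{\sum_{i<j}a_i}.$$

Let $\varepsilon=1/\log n$ and $w_j=\exp((1+\varepsilon)\sum_{i>j}a_i)$, so that $w_j\le Ce^{\sum_{i>j}a_i}$. Define
$$\Gamma_j=\operatorname{avg}(w_jM_j),\qquad N_j=\operatorname{avg}(a_jw_jy_jy_j^*)\succeq0 .$$
By (8), $\|\operatorname{tr}N_j\|_{L^q}\le Cm^{-1}\log^2n$. So, with probability at least $1-n^{-12}$, all the $N_j$ have trace at most $b:=C'm^{-1}\log^2n$, for a suitable constant $C'$. As $w_{j-1}-w_j\ge(1+\varepsilon)a_jw_j$, we have
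$$\Gamma_j-\Gamma_{j-1}\preceq N_j-(1+\varepsilon)\mathbb E_{j-1}N_j+2\operatorname{avg}(a_jw_j)\,e_je_j^* .$$

For adapted Hermitian matrices $H_j$, Lieb's theorem gives [17]
$$\mathbb E\operatorname{tr}\exp\sum_j\big(H_j-\log\mathbb E_{j-1}e^{H_j}\big)\le n .$$
Take $H_j=(\varepsilon/b)N_j\mathbf 1_{\operatorname{tr}N_j\le b}$, for which $\log\mathbb E_{j-1}e^{H_j}\preceq(\varepsilon/b)(1+\varepsilon)\mathbb E_{j-1}N_j$. With probability at least $1-2n^{-12}$ we obtain
$$\|\operatorname{avg}R_mR_m^*\|_2=\|\Gamma_n\|_2\le C(b/\varepsilon)\log n\le Cm^{-1}\log^4n.\tag{9}$$

*Summing over scales.* Let $E=A-G$. By (9), $\operatorname{avg}\|ER_m\|\le Cm^{-1/2}\log^2n\,\|E\|$. By (7), $R_m-R_{2m}$ has rank at most $Cm$, and so does the last $R_m$, trivially. Telescoping over the $O(\log n)$ values of $m$ gives
$$\operatorname{avg}\|ER_{m_0}\|_*\le C\log^3n\,\|E\| .$$
Finally, $Y$ differs from $ER_{m_0}$ by a matrix of rank at most $Cm_0$. ∎

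## 5 A lower bound on the Jacobian

Let $\hat J_K=J_K/\prod_{k=1}^K\gamma(|c_k|^2)$, the Gram determinant of the gradients of $\hat c_1,\dots,\hat c_K$.

**Proposition 5.1.** *Let $1\le K\le n$, and let $\mu$ be admissible of codimension at most $K$. Then*
$$\mu(\log\hat J_K)\ge-CK\log^4n\,(1+W(\mu,\gamma)),\qquad\mu\big((\log_-\hat J_K)^2\big)\le n^C.$$

*Proof.* Put $p=n-K$. If $K<\sqrt n$, let $g=0$. Otherwise let $g(x)=\int_p^n\log_+(x/y)\,dy$. Define $\Psi(A)=\sum_ig(|\lambda_i(A)|^2)$, so that $0\le\Psi\le\|A\|^2$. In the second case, Jensen's formula gives
$$\Psi(A)=K\operatorname{avg}\log|\chi_A(z)/z^n|^2 .$$

*Step 1: $\gamma(e^\Psi/\hat J_K)\le\exp(\gamma(\Psi)+CK\log^2n)$.* Keeping only the diagonals in a Schur form, and using the Cauchy–Binet formula, we get $J_K\ge\sum_{|I|=K}|\Delta(\lambda_I)|^2$. The Laplace expansion of $\Delta(\lambda)$ and the Cauchy–Schwarz inequality then give
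$$\frac{|\Delta(\lambda)|^2}{J_K}\le\sum_{|I|=K}|\Delta(\lambda_{I^c})|^2\prod_{i\in I}|\lambda_i|^{2p}.$$
Put $m_j=\int_0^\infty x^je^{g(x)-x}dx$. Integrating against the eigenvalue density,
$$\gamma(e^\Psi/\hat J_K)\le e^{S}\Big(\frac{m_p}{p!}\Big)^K\prod_{j<p}\frac{m_j}{j!},$$
where
$$S=\sum_{j=p}^{n-1}\log\frac{p!\,n!}{j!^2}=\sum_{p<y<x\le n}\log\frac xy+O(K\log n).$$
If $K<\sqrt n$, then $m_j=j!$ and $S\le CK\log n$, and we are done.

Suppose $K\ge\sqrt n$. The function $x^pe^{g(x)-x}$ equals $p^pe^{-p}$ on $[p,n]$, and equals $p^pe^{-p}(x/n)^ne^{n-x}$ for $x\ge n$. So for $j\le p$,
$$m_j/j!\le1+Cn\,p^je^{-p}/j! .$$
Each of these bounds is at most $Cn$. By the Poisson tail bound, those with $j<p-C\sqrt{n\log n}$ have bounded product. Hence the factors other than $e^S$ contribute at most $\exp(CK\log^2n)$.

Finally, $g$ is increasing and convex in $\log x$, and a Gamma$(j+1)$ variable has mean logarithm at least $\log j$. The formula for $\varrho$ thus gives $\gamma(\Psi)\ge\sum_{j<n}g(j)\ge S-CK\log n$. This completes Step 1.

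Let $A\sim\mu$, and let $\tilde A$ be as in Corollary 3.3. By Lemma 2.1, $\tilde A$ has density at most $n^{CK}$ with respect to $\gamma$. Step 1 and Jensen's inequality give
$$\mathbb E\log\hat J_K(\tilde A)\ge\mathbb E\Psi(\tilde A)-\gamma(\Psi)-CK\log^2n.\tag{10}$$
We also get $\mathbb E[1/\hat J_K(\tilde A)]\le\exp(n^C)$. With Corollary 3.3, this proves the second assertion.

*Step 2: $\mathbb E\Psi(\tilde A)\ge\gamma(\Psi)-CK\log^4n\,(1+W(\mu,\gamma))$.* We may assume $K\ge\sqrt n$. Couple $A$ and $G$ optimally, independently of $Z$. The exceptional event of Proposition 4.1 contributes at most 1 to $\gamma(\Psi)$. On its complement, apply that proposition to $\sqrt{1-\rho^2}A$, so that
$$\tilde A-z=(I+Y+\rho ZX^{-1})X .$$
We now regularize by the noise, as in [16]. Since $\|X\|_2\le C\sqrt n$, the matrix $\rho ZX^{-1}$ has the law of $\rho'Z$ plus an independent centered complex Gaussian matrix, with $\rho'=c\rho/\sqrt n$. Discard this second summand. Discard also the off-diagonal entries of $Z$ in the singular bases of $I+Y$. As $\log|\det|$ is plurisubharmonic, this can only decrease the mean. Therefore
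$$\mathbb E_Z\log\frac{|\chi_{\tilde A}(z)|}{|\chi_G(z)|}\ge\sum_i\max\{\log\sigma_i(I+Y),\log\rho'-1\}\ge-C\log n\sum_i\min\{1,\sigma_i(Y)\}.$$
Averaging over $\mathcal A_K$ proves Step 2. Together with (10) and Corollary 3.3, it gives the first assertion. ∎

## 6 Transporting the measure to the nilpotent cone

**Theorem 6.1.** $W(\mu_{\mathcal N},\gamma)\le C\log^8n$.

*Proof.* We construct random admissible cones $V_1\supset\dots\supset V_n$, with $V_j$ of codimension $j$, and put $\mu_j=\mathbb E\mu_{V_j}$. The construction resembles the inductive definition of the height of a variety [2].

Start with $V_1=\{\operatorname{tr}A=0\}$, for which $W(\mu_1,\gamma)\le1$. Starting from $K=n$ and iterating $K\mapsto K_0=\lceil K/2\rceil$, split $\{2,\dots,n\}$ into $O(\log n)$ blocks $(K_0,K]$. We treat the blocks in increasing order. Suppose that $V_{K_0}$ is supported on $\{c_1=\dots=c_{K_0}=0\}$, and put
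$$q=K!,\qquad f=(\hat c_k^{\,q/k})_{K_0<k\le K},\qquad u=q^{-1}\log\|f\|^2 .$$
For $K_0\le j<K$, let $V_{j+1}=V_j\cap\{a_j^*f=0\}$, where the $a_j$ are independent Gaussian vectors. The vector $f$ vanishes on no component of $V_j$, because $\{c_1=\dots=c_K=0\}$ has codimension $K$. So the intersections are almost surely proper, and $V_K$ is supported on that set. As $\mathcal N$ is irreducible, $\mu_n=\mu_{\mathcal N}$.

Let $W=\max_jW(\mu_j,\gamma)$, which is finite, and let $B=(1+W)\log^4n$.

*Step 1: the size of $u$.* We claim that for $K_0\le j<K$,
$$\mu_j(|u|)\le\frac{CB}{K-j},\qquad\mu_j(u^2)\le n^C.\tag{11}$$
Let $\hat c=(\hat c_1,\dots,\hat c_K)$ and $\Phi=\log\|\hat c\|^2$. On $V_j$ we have $|u|\le C(|\Phi|+\log n)/K$. Lemma 2.1 gives $\mu_j(e^\Phi)\le K$, which controls $\Phi_+$.

To control $\Phi_-$, consider
$$Q=\frac{\|D\hat c|_{T_AV_j}\|^2}{\|\hat c\|^2(1+\Phi^2)}=\frac{\Delta_{V_j}\Phi+|\partial_{V_j}\Phi|^2}{1+\Phi^2}.$$
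Apply Lemma 2.1 to $\log(\|\hat c\|^2+\epsilon)$ and let $\epsilon\to0$. This gives $\mathbb EQ\le5n$.

Let $s_1\ge\dots\ge s_K$ be the singular values of $D\hat c$. Then $\mu_j(s_1^2)\le n^2$, by Lemma 2.1, and
$$\|D\hat c|_{T_AV_j}\|\ge s_{j+1},\qquad\hat J_K\le s_1^{2j}s_{j+1}^{2(K-j)} .$$
Using $\log(1+\Phi^2)\le|\Phi|/2+C$, we deduce that
$$\Phi_-\le C+2\log_+Q+\frac2{K-j}\big(\log_-\hat J_K+K\log_+s_1^2\big).$$
Since $\log_+\hat J_K\le K\log_+s_1^2$, Proposition 5.1 gives $\mu_j(\log_-\hat J_K)\le CKB$. It also gives the second moment bound, and (11) follows.

*Step 2: the cost of one equation.* The mean of $q^{-1}\log|a_j^*f|^2$ over $a_j$ is $u$ plus a constant. So (2) gives
$$\mu_{j+1}(\phi)-\mu_j(\phi)=\mathbb E\,\mu_{V_j}(uL_{V_j}\phi).$$
Approximate $u$ by the test functions $u_\epsilon=q^{-1}\log(\|f\|^2+\epsilon)$, and use (1). The gradient of $u_\epsilon$ is that of $u$ times a factor that increases to 1. Taking $\phi$ to be 1-Lipschitz, we get
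$$W(\mu_j,\mu_{j+1})\le\mathbb E\,\mu_{V_j}(|\partial_{V_j}u|).$$
Taking $\phi=u_{\epsilon'}$ and letting $\epsilon'\to0$, we get, for $j\le K-2$,
$$\mathbb E\,\mu_{V_j}(|\partial_{V_j}u|^2)=\mu_j(u)-\mu_{j+1}(u).$$

*Step 3: summing.* Group the indices $j\le K-2$ according to $l\le K-j<2l$, for $l=2,4,8,\dots$. Within a group the differences $\mu_j(u)-\mu_{j+1}(u)$ telescope, and their sum is at most $CB/l$ by (11). By the Cauchy–Schwarz inequality, the corresponding Wasserstein distances sum to at most $C\sqrt B$.

For $j=K-1$, apply Lemma 2.1 to $u_\epsilon$ with $\omega(t)=(1+t^2)^{-(1+\varepsilon)/2}$ and $\varepsilon=1/\log n$. The Cauchy–Schwarz inequality, Hölder's inequality and (11) give
$$W(\mu_{K-1},\mu_K)^2\le C\log n\cdot\mu_{K-1}\big((1+|u|)^{1+\varepsilon}\big)\le CB\log n .$$

Each block therefore costs at most $C\sqrt B\log n$. Summing over the blocks,
$$W\le1+C\sqrt B\log^2n\le C\log^4n\,\sqrt{1+W}.$$
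Hence $W\le C\log^8n$. ∎

*Proof of Theorem 1.1, item 1.* Theorem 6.1 provides a random nilpotent $N$ with $\mathbb E\|G-N\|\le C\log^8n$. If $\omega\in\Omega$ has minimal modulus, then $N+\omega I$ is Ω-stable, which gives the upper bound.

If Ω is convex and $X$ is Ω-stable, then $\operatorname{tr}X/n\in\Omega$. Hence
$$\|G-X\|\ge\sqrt n\operatorname{dist}(0,\Omega)-|\operatorname{tr}G|/\sqrt n ,$$
and the last term has mean at most 1. ∎

## 7 Lower bounds and the shape of the minimizers

### 7.1 Nilpotent matrices

The next argument uses partial Bergman kernels, in the spirit of [15].

*Proof of Theorem 1.1, item 2.* Let $\mathcal I=(c_1,\dots,c_n)$. For $m\ge1$, choose a basis $(f_{m,\nu})_\nu$ of $\mathcal I^m$ that consists of homogeneous polynomials and is orthonormal in $L^2(\gamma)$.

Fix $A$, and let $N$ be a nearest nilpotent matrix, at distance $d$. The map $f\mapsto f(\cdot+N)e^{-\langle\cdot,N\rangle-\|N\|^2/2}$ is unitary on the holomorphic functions in $L^2(\gamma)$. It sends $\mathcal I^m$ to functions that vanish to order $m$ at the origin. Hence
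$$e^{-\|A\|^2}\sum_\nu|f_{m,\nu}(A)|^2\le e^{-d^2}\sum_{j\ge m}d^{2j}/j! .$$
The right-hand sides sum over $m\ge1$ to $d^2$.

Take $A=G/\sqrt t$ and $s=1/(1+t)$. The expectation of the left-hand side is $(1-s)^{n^2}$ times the Hilbert series of $\mathcal I^m$ at $s$. Since the $c_k$ form a regular sequence, this equals
$$\prod_k(1-s^k)\sum_{\alpha\in\mathbb N^n,\ |\alpha|\ge m}s^{\sum_kk\alpha_k}.$$
Summing over $m$ gives
$$\mathbb E\,d_{\{0\}}(G)^2\ge t\sum_{k=1}^n\frac{s^k}{1-s^k}.$$
Now let $t\to0$. ∎

### 7.2 Hurwitz stable matrices

*Proof of Theorem 1.2.* With probability tending to 1, we have $\|G\|\le2n$, $|\operatorname{tr}G|\le\sqrt n\log n$ and $|\operatorname{tr}G^2|\le n\log n$. If $B$ is Hurwitz stable, then $\sum|\Re\lambda_i|=-\Re\operatorname{tr}B$. Therefore
$$\sum|\lambda_i|^2=2\sum(\Re\lambda_i)^2-\Re\operatorname{tr}B^2\le2|\operatorname{tr}B|^2+|\operatorname{tr}B^2|.\tag{12}$$
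The right-hand side is at most $Cn(r+\log n)^2$, which is the first assertion.

Let $\mathcal D$ be the disk with center $\sqrt n/2$ and radius $\sqrt n/4$. By the circular law, the mean over $\mathcal D$ of $n^{-1}\log|\chi_G|-\frac12\log n$ tends to $-23/64$ in probability. For $B$, use $\log|z-\lambda|\le\log|z|+|\lambda|/|z|$ and the first assertion. The corresponding mean is then at most $-\log2+C(r+\log n)/\sqrt n$. So, if $r\le c\sqrt n$, the mean of $\log|\chi_G/\chi_B|$ over $\mathcal D$ is at least $n/4$.

Let $M=\sup_t\|e^{tB}\|_2\ge1$, and apply Proposition 4.1 to $B$ with $K=n$. For $z\in\mathcal D$ we have $\sigma_n(B-z)\ge\Re z/M$, and hence $\sigma_n(I+Y)\ge c/M$. It follows that
$$\log|\chi_G(z)/\chi_B(z)|\le C\log(CM)\sum_i\min\{1,\sigma_i(Y)\}.$$
The disk $\mathcal D$ occupies one sixteenth of $\mathcal A_n$. Averaging over it gives $n\le Cr\log^3n\,\log(CM)$, which is the second assertion. ∎

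The distance is also unbounded for the three regions considered in [12].

**Proposition 7.1.** *For $\Omega\in\{\Omega_H,\Omega_S,\mathbb R\}$, $d_\Omega(G)\to\infty$ in probability.*

*Proof.* Let $g=G/\sqrt n$. For fixed exponents, we have $\limsup\|g^k\|_2\le k+1$ [1], and $n^{-1}\operatorname{tr}(g^{*k}g^l)\to\delta_{kl}$. The variables $\operatorname{tr}(g^k)/\sqrt k$ converge jointly to independent standard complex Gaussians [14].

Fix $r$, and suppose that $B$ is Ω-stable with $\|B-G\|\le r$. Put $b=B/\sqrt n$. The bound on the powers of $g$ shows that $b$ has spectral radius at most $1+o(1)$. Moreover,
$$\sum|\lambda_i(b)|^2\le L:=C\big(1+r^2+|\operatorname{tr}g|^2+|\operatorname{tr}g^2|\big).$$
This follows from (12) for $\Omega_H$, from $\sum|\lambda_i|^2=\operatorname{tr}b^2$ for $\mathbb R$, and is trivial for $\Omega_S$. Hence $|\operatorname{tr}b^k|\le(1+o(1))L$ for each fixed $k\ge2$.

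On the other hand,
$$\operatorname{tr}b^k-\operatorname{tr}g^k=kn^{-1/2}\operatorname{tr}\big(g^{k-1}(B-G)\big)+o(1).$$
Bessel's inequality gives, for each fixed $K$,
$$\sum_{k=2}^K|\operatorname{tr}g^k|^2/k^2\le2r^2+CL^2+o(1).$$
Letting $n\to\infty$ and then $K\to\infty$, the left-hand side diverges in probability, while $L$ stays tight. So $\mathbb P(d_\Omega(G)\le r)\to0$. ∎

## 8 Conclusions

A complex Gaussian matrix is within polylogarithmic distance of being Ω-stable as soon as $0\in\Omega$. For Hurwitz stability, attaining this distance forces the spectrum to collapse and the transient growth to be almost exponential. The distance to stability alone is therefore a poor measure of how unstable a large non-normal matrix is.

We have not optimized the exponent 8, and we expect the lower bound to have the right order.

**Conjecture 8.1.** $\mathbb E\,d_{\{0\}}(G)^2=O(\log n)$.

Three other questions are not settled here. First, our proof is not an algorithm, and we do not know whether the method of [12] reaches polylogarithmic distances. Second, Theorem 1.2 shows that the eigenvalues of a minimizer cluster, but it does not prove the exact multiplicities observed in [12]. Third, the proof uses complex geometry throughout, and it does not cover real matrices with real perturbations.
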